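# On the limits of prior adjustment for MCMC mixing under quantile-knot transformation models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhong, Yang, Shen, Li and Liu (2024) fit unidentified transformation models with quantile-knot I-spline and Weibull mixture priors. They tune the hyperparameters until the Markov chain Monte Carlo (MCMC) chains of posterior predictive distribution (PPD) values mix. We prove lower bounds that such tuning does not remove, for two-arm proportional hazards data censored at a fixed time and $J=o(\sqrt{n/\log n})$ quantile knots. The spline prior quantizes the unidentified power of the transformation. For exponential lifetimes the posterior splits into modes at integer powers, and the barrier between the first two has height of exact order $n/J$. For a small perturbation of these lifetimes, a chain started in the second mode misestimates the PPD by order $1/J$ for $\exp(cn/J)$ iterations. The bounds hold simultaneously for all hyperparameters in a polynomial range, with the shape hyperparameter $O(\log n)$. They cover all block updates, and also Metropolis and non-divergent Hamiltonian updates of limited length whose elementary steps change the regression coefficient by at most $1/2$. Adding knots has its own limit: if $\sqrt n\ll J\ll n$ and the error distribution is known, the posterior of the transformation has uniform error at least of order $J/n$.

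## 1 Introduction

This article concerns the linear transformation model (Cuzick, 1988),
$$h(y)=\beta^{\mathrm T}z+\epsilon, \tag{1}$$
in which the increasing function $h$ and the law of $\epsilon$ are both unknown. The data cannot determine the location or the scale of the equation (Horowitz, 1996).

Zhong et al. (2024) leave both free. They model $H=\exp(h)$ by I-splines with a few quantile knots and $\exp(\epsilon)$ by a Weibull mixture. They then make the priors more informative until the within-chain variance passes a threshold, and report good mixing. Their Remark 2 adds that root-$n$ consistency extends to knot spacings of order $n^{-1/2}$ or less. We ask how far this scheme can be turned into a guarantee. The closest existing lower bounds are of two kinds.

i) *General bounds take separated modes as given.* Mangoubi, Pillai and Smith (2018) bound the conductance of idealized Hamiltonian Monte Carlo (HMC). Kitagawa and Kuang (2025) bound the spectral gaps of local samplers in unidentified models as the modes move apart. Their remedy is to move between observationally equivalent points.

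ii) *Model-specific bounds exhibit a bottleneck.* Mossel and Vigoda (2006) do so for phylogenies, with data from a mixture of trees. Bandeira et al. (2023) construct nonlinear regressions whose dimension is proportional to $n$.

Neither kind says whether the posterior of a transformation model has a bottleneck, and we know of no published mixing lower bound for it.

We show that **the spline prior itself creates one**. Rescaling (1) replaces $H$ by a power $H^\lambda$. If $H(s)=s$, then $H$ and $H^2$ are splines, but the powers between them are not. Adding knots does not improve the relative approximation of $s^{3/2}$ on the first knot interval, because that problem is scale invariant. This interval holds about $n/J$ observations, so passing from one integer power to the next costs order $n/J$ in log likelihood. No choice of error distribution avoids this cost.

Our contributions, all for two-arm data censored at a fixed time, are as follows.

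- We prove that the posterior is quantized when $J=o(\sqrt{n/\log n})$. This holds for exponential lifetimes, where we find the exact order of the barrier, and for any smooth positive baseline hazard when $J\to\infty$ (Theorem 1).
- We construct data for which the barrier affects prediction. From an unfavorable start, the Monte Carlo PPD stays wrong by order $1/J$ for $\exp(cn/J)$ iterations. Even at stationarity, reversible chains have exponentially large asymptotic variance for some PPD value (Theorem 2). The result covers the hyperparameters in (A2), however they are tuned, and the samplers of Section 2.3.
- We show that $\sqrt n\ll J\ll n$ knots destroy uniform root-$n$ consistency when the error distribution is known, which is the setting of the source's Theorem 1 and Remark 2 (Theorem 3).

**Organization.** Section 2 specifies the model, data and samplers. Section 3 gives the mixing lower bounds. Section 4 treats many knots, and Section 5 discusses what remains open. All proofs are in the Supplement.

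## 2 Working model, priors and samplers

### 2.1 Working model and nonparametric priors

Fix $\tau>0$, $m>0$ and integers $r\ge2$, $L\ge1$. With a scalar covariate, the working model of Zhong et al. has conditional distribution function
$$G_\theta(s\mid z)=F_\xi\{H(s)e^{-\beta z}\},\qquad 0\le s\le\tau,$$
$$H=\sum_{j=1}^K\alpha_jB_j,\qquad F_\xi(x)=\sum_{l=1}^Lp_l\big[1-\exp\{-(x/\psi_l)^{\nu_l}\}\big].$$
The $B_j$ are I-splines of degree $r$ on $[0,\tau]$ with simple interior knots (Ramsay, 1988). Responses beyond $\tau$ are right-censored and recorded as $\tau$.

The priors are independent: $\alpha_j\sim\mathrm{Exp}(\eta)$, $\psi_l\sim\mathrm{Exp}(\zeta)$, $\nu_l\sim\mathrm{Exp}(\rho)$, a fixed proper prior on the weights, and a flat prior on $\beta$. Write $\pi$ for the posterior given the data. The PPD is $\bar G=\int G_\theta\,d\pi$.

Let $s_j$ be the empirical $j/J$ quantile of the uncensored responses. We use the following conditions.

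(A1) The interior knots are $s_1,\dots,s_{J-1}$ and at most $J+1$ further uncensored responses. None lies strictly between the sample minimum and $s_1$.

(A2) $n^{-m}\le\eta,\zeta\le n^m$ and $n^{-m}\le\rho\le m\log n$.

(A3) $2\le J=J_n=o(\sqrt{n/\log n})$.

Condition (A1) includes the source's knot rule and its interpolation step for censored data. Its defaults $J=r=4$, $L=12$ and $\rho=1$ are covered.

### 2.2 Two-arm data

The $n$ observations are independent, with $z\sim\mathrm{Bernoulli}(1/2)$ and
$$G^0(s\mid z)=1-\exp\{-2^{-z}H_0(s)\}.$$
Let $u\asymp1/J$ be the population $1/J$ quantile of the uncensored responses. We consider three baselines.

(T1) $H_0(s)=s$.

(T2) $H_0\in C^3[0,\tau]$ is fixed, with $H_0(0)=0$, $H_0'>0$ and $H_0'(0)=1$, and $J\to\infty$.

(T3) $H_0(s)=s+\gamma u\{1-(1-s/u)_+^r\}$, where $0<\gamma=\gamma_n\le1$.

Under (T1) the model is correctly specified. In (T2), the condition $H_0'(0)=1$ only fixes the unit of time. In (T3), $H_0$ is an I-spline with a knot at its own quantile $u$, which exists by the intermediate value theorem.

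### 2.3 Local samplers

Call a $\pi$-invariant kernel *local* if it has one of the following forms, or is a mixture of such kernels with state-independent weights.

(S1) *Block update.* At least one of $H$, $\beta$ and $F_\xi$ is left unchanged. The others may move arbitrarily far.

(S2) *Small step.* The coefficient $\beta$ changes by at most $1/2$.

(S3) *Hamiltonian update.* An independent Gaussian momentum is drawn. The new state is chosen among the points reached by at most $T$ forward or backward leapfrog steps, with fixed step size and mass matrix. Up to the chosen point, the energy never exceeds its initial value by more than $\Delta$, and no single leapfrog step changes $\beta$ by more than $1/2$. Here $Te^\Delta\le e^{\sqrt n}$.

A *local sampler* applies a sequence of local kernels, which may depend on the data but not on the history of the chain. Class (S1) contains Gibbs and Metropolis-within-Gibbs updates, relabelling of mixture components, and joint rescaling of $(\alpha,\psi)$.

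## 3 Lower bounds for prior adjustment

"With high probability" means with probability tending to one over the data. In this section every such statement holds **simultaneously for all hyperparameters in (A2)**. It therefore applies to any values in that range returned by a tuning algorithm. The positive constants $c,C$ never depend on $n$, $J$, $\gamma$, the hyperparameters or the sampler.

### 3.1 Quantization of the posterior

Under (T1), $G^0(2s\mid1)=G^0(s\mid0)$. Whatever $F_\xi$ is, a good fit therefore requires
$$H(2s)\approx e^\beta H(s). \tag{2}$$
Exact equations of this type are familiar from the identification of duration models (Ridder, 1990; Abbring and Ridder, 2015). Here $H$ is a polynomial below $s_1$, and dilation of polynomials has eigenvalues $2^k$. So $\beta$ must be close to a multiple of $\log2$.

**Theorem 1 (Quantized posterior).** *Assume (A1) to (A3), and (T1) or (T2). Fix $a\in(0,1/20]$. With high probability the following hold.*

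*(i) $\pi\big(\min_{1\le k\le r}|\beta-k\log2|>a\big)\le\exp(-cn/J)$.*

*(ii) $\pi(|\beta-k\log2|\le a)\ge\exp\{-o(n/J)\}$ for $k=1,2$. Under (T1) this probability is at least $n^{-CJ}$ for every $k=1,\dots,r$.*

*(iii) Under (T1), any fixed compact interval $I\subset(\log2,2\log2)$ of positive length satisfies*
$$\exp(-Cn/J)\le\pi(\beta\in I)\le\exp(-cn/J).$$

*(iv) Every reversible local kernel has spectral gap at most $\exp(-cn/J)$.*

The theorem includes $L=1$, so label switching is not the cause.

**Remark 1 (Fixing the scale).** One might remove the modes by imposing $|\beta|=1$. Under (A1), (A3) and (T1), Lemma 1 shows that, with high probability, every such parameter has $\sup_{s,z}|G_\theta-G^0|\ge c/J$. This is consistent with the poor predictions that Zhong et al. report for constrained priors.

### 3.2 Poor mixing of PPD value chains

Slow parameter chains would be harmless if all modes made the same predictions. Under (T3) they do not. The first mode can fit the perturbation, while no average of well-fitting draws from the second mode can.

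**Theorem 2 (Slow predictive inference).** *There is $\gamma_0>0$ with the following property. Assume (A1) to (A3) and (T3), with $\gamma\le\gamma_0$ and $\gamma/J\gg\sqrt{(\log n)/n}$. With high probability the following hold.*

*(i) There is an initial distribution whose density with respect to $\pi$ is at most $\exp(C\gamma^2n/J)$, such that for every local sampler and every $N_d\le\exp(cn/J)$,*
$$\sup_{s,z}\Big|\frac1{N_d}\sum_{t=1}^{N_d}G_{\theta_t}(s\mid z)-\bar G(s\mid z)\Big|\ge\frac{c\gamma}J$$
*with probability at least $1-2/n$ over the chain.*

*(ii) There is a point $(s,z)$ such that, for every reversible local kernel started from $\pi$,*
$$\lim_{N_d\to\infty}N_d\,\mathbb V\Big\{\frac1{N_d}\sum_{t=1}^{N_d}G_{\theta_t}(s\mid z)\Big\}\ge\exp(cn/J).$$

With the default $J=4$ and $\gamma=\gamma_0$, one fixed data distribution gives a constant prediction error for $e^{cn}$ iterations. With $J=4$ and $\gamma=(\log n)/\sqrt n$, the initial density is only $\exp(C\log^2n)$. An error of larger order than $n^{-1/2}$ still persists for $e^{cn}$ iterations.

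**Remark 2 (The No-U-Turn sampler).** After warm-up, this sampler (Hoffman and Gelman, 2014) limits $T$ and $\Delta$, but does not cap the change in $\beta$. The proof of (i) then shows that, with probability at least $1-2/n$, either the stated error occurs or a single non-divergent leapfrog step changes $\beta$ by more than $1/2$.

## 4 The cost of many knots

The barrier $n/J$ falls as knots are added. However, each exponential prior acts like one extra observed failure, and these accumulate. A similar effect underlies the $o(\sqrt n)$ condition on total prior weight for Dirichlet histograms in Castillo and Rousseau (2015).

**Theorem 3 (Prior bias).** *Assume (T1), and fix $F_\xi$ at the true standard exponential distribution. Use the knots $s_1,\dots,s_{J-1}$, with or without the sample minimum, where $\sqrt n\ll J\ll n$. There is $c>0$ such that, for any possibly data-dependent $\eta>0$,*
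$$\pi\Big\{\sup_{s\le\tau}|H(s)-H_0(s)|\le cJ/n\Big\}\to0\quad\text{in probability}.$$

Since $H=-\log\{1-G_\theta(\cdot\mid0)\}$, the same holds for the conditional distribution function. These knots have spacings $O_P(n^{-1/2})$. Hence Remark 2 of Zhong et al. cannot hold uniformly in $s$.

## 5 Discussion

The scheme of Zhong et al. rests on two properties: the tuned chains mix, and the posterior given $F_\xi$ contracts at the root-$n$ rate. In our examples, $J\ll\sqrt{n/\log n}$ rules out a polynomial mixing guarantee for local samplers and hyperparameters in (A2). The range $\sqrt n\ll J\ll n$ rules out uniform root-$n$ contraction. Among sublinear knot numbers, a theory with both guarantees is thus confined to
$$\sqrt{n/\log n}\lesssim J\lesssim\sqrt n.$$
We do not know whether both hold in that window.

The exponent $n/J$ is sharp for the barrier, but we prove no upper bound on the mixing time. Theorem 2(i) uses an unfavorable start and does not say how often default initial values reach it. The results are asymptotic and do not contradict the source's simulations at $n=200$. Tempering and large joint jumps are not covered.

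The mechanism suggests changing the prior family. A spline model for $\log H$, for instance, is closed under the rescaling that the I-spline model for $H$ breaks.

---

# SUPPLEMENTARY MATERIAL

## A Technical proofs

### A.1 Notation and spline facts

Sections A.1 to A.6 assume (A1) to (A3) and one of (T1) to (T3). Put $N=nu\asymp n/J$ and $\kappa=J\log n$. Then $\kappa=o(N)$ and $\sqrt n=o(N)$.

Let $q_\theta$ and $q^0$ be the model and true conditional densities, with respect to Lebesgue measure plus a unit mass at $\tau$. With $\Pi$ the prior, set
$$R(\theta)=\prod_i\frac{q_\theta}{q^0}(y_i\mid z_i),\qquad Z(E)=\int_ER\,d\Pi,\qquad d(\theta)=\frac1u\sup_{s\le u,\,z}|G_\theta(s\mid z)-G^0(s\mid z)|.$$
Write $Z$ for the total integral, so that $\pi(E)=Z(E)/Z$.

On $(0,\tau)$ the density $q^0$ lies between two positive constants. Let $n(s)$ count the uncensored responses up to $s$. Then $s_1\le s$ exactly when $n(s)-n(\tau)/J\ge0$. For $s\le\min(2u,\tau)$ this variable has mean of order $n(s-u)$ and variance $O(N)$. Chebyshev's inequality gives
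$$s_1/u=1+O_P(N^{-1/2}). \tag{3}$$

We work on the following events, which have high probability.

- (E1) The uncensored responses and the points $0,\tau$ are pairwise at least $n^{-3}$ apart, and some uncensored response has $z=1$. This follows from a union bound.
- (E2) The support of each $B_j'$ has length at most $\ell=C/J$. This follows from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and $J=o(\sqrt n)$.
- (E3) No knot lies in $[u/8,7u/8]$. This follows from (A1) and (3), as the sample minimum is $O_P(1/n)$.

Call $H$ *admissible* if it is a nonnegative combination of the $B_j$. Let $(t_j)$ be the knot sequence with boundary knots repeated $r$ times, and let $b_j$ be the B-splines of order $r$. Then $B_j'=rb_j/(t_{j+r}-t_j)$. Marsden's identity (de Boor, 2001, Chapter IX) states that
$$(x-s)^{r-1}=\sum_jb_j(s)\prod_{i=1}^{r-1}(x-t_{j+i}).$$
Comparing powers of $x$ shows that $s,s^2,\dots,s^r$ are admissible. Taking $x=s_1$ and keeping the terms supported in $[0,s_1]$ shows that $1-(1-s/s_1)_+^r$ is admissible.

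The identity also gives $\sum_jb_j=1$ and $\sum_j\bar t_jb_j(s)=s$, where $\bar t_j$ is the mean of $t_{j+1},\dots,t_{j+r-1}$. Let $V_s$ equal $\bar t_j$ with probability $b_j(s)$. Since $V_s\ge0$ and $|V_s-s|\le\ell$,
$$\mathbb EV_s=s,\qquad \mathbb V(V_s)\le\ell\min(\ell,s). \tag{4}$$
For any $\varphi\ge0$, the integral from $0$ of Schoenberg's approximation $s\mapsto\mathbb E\varphi(V_s)$ is admissible.

### A.2 Rigidity below the first quantile knot

Fix a smooth $w$ with compact support in $(1/4,1/3)$ such that
$$\int w(x)x^j\,dx=0\quad(1-r\le j\le r-1),\qquad\int w(x)x^r\,dx=1.$$
It exists because these powers are linearly independent. Define the linear functional
$$\Lambda(G)=\frac1u\int w(x)e^{ux}\{G(2ux\mid1)-G(ux\mid0)\}\,dx.$$
It satisfies
$$|\Lambda(G)-\Lambda(\tilde G)|\le Cu^{-1}\sup_{s\le u,\,z}|G-\tilde G|. \tag{5}$$
Put $\Phi(x)=(1-e^{-ux})/u$. On $[0,1]$ we have $\Phi'\ge e^{-\tau}$ and $|\Phi''|\le\tau$.

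**Lemma 1.** *There is $\varepsilon_0>0$ with the following property. Let $G(s\mid z)=F\{H(s)e^{-\beta z}\}$, where $F$ is any distribution function. Suppose that on $[1/8,7/8]$ the function $P(x)=H(ux)=\sum_{j=0}^ra_jx^j$ is positive and strictly increasing, and that*
$$|u^{-1}G(ux\mid z)-\Phi(2^{-z}x)|\le\varepsilon\quad(z=0,1),\qquad 0<\varepsilon\le\varepsilon_0.$$
*Then there is $k\in\{1,\dots,r\}$ such that:*

*(a) $|\beta-k\log2|\le C\varepsilon$;*

*(b) two such triples $(H,\beta,F)$ that share any one component have the same $k$;*

*(c) $\Lambda(G)=O(\varepsilon^2)$ if $k\ge2$, and $\Lambda(G)=(2^{r-1}-1)a_r/a_1+O(\varepsilon^2)$ if $k=1$.*

*Proof.* Write $g_z(x)=G(ux\mid z)/u$, $I_0=[1/4,1/3]$ and $\varepsilon'=3e^\tau\varepsilon$.

(a) For $x\in I_0$ the hypothesis gives $g_0(x-\varepsilon')<g_1(2x)<g_0(x+\varepsilon')$. Since $F$ is nondecreasing,
$$P(x-\varepsilon')<e^{-\beta}P(2x)<P(x+\varepsilon'). \tag{6}$$
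Choose $k\ge1$ maximizing $|a_k|$, and divide $P$ by $|a_k|$. Then $|P'|\le C$. By (6), the polynomial
$$D(x)=e^{-\beta}P(2x)-P(x)=\sum_{j=0}^r(2^je^{-\beta}-1)a_jx^j$$
is $O(\varepsilon)$ on $I_0$. By equivalence of norms, all its coefficients are $O(\varepsilon)$. The coefficient of $x^k$ gives (a).

For $j\ne k$ we now have $|2^je^{-\beta}-1|\ge1/4$, so $a_j=O(\varepsilon)$. As $P>0$,
$$P(x)=x^k+O(\varepsilon)\quad\text{coefficientwise}. \tag{7}$$

(b) By (a), $\beta$ determines $k$. By (7), $P(1/2)/P(1/4)=2^k+O(\varepsilon)$, so $H$ determines $k$. If two triples share $F$, the argument for (6) gives $\tilde P(x-\varepsilon')<P(x)<\tilde P(x+\varepsilon')$ at $x=1/4,1/2$ for the unnormalized polynomials. Their two ratios then differ by $O(\varepsilon)$, so $\tilde k=k$.

(c) Define $X(x)$ on $I_0$ by $P(X(x))=e^{-\beta}P(2x)$. Then $g_1(2x)=g_0(X(x))$. By (6), (7) and Taylor's formula,
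$$X(x)-x=\frac{D(x)}{kx^{k-1}}+O(\varepsilon^2),\qquad X'(x)=\frac{P'(x)+D'(x)}{P'(X(x))}=1+O(\varepsilon).$$
Put $v=g_0-\Phi$ and $W(x)=w(x)e^{ux}$, so that $|v|\le\varepsilon$. For small $\varepsilon$, $X(I_0)$ contains the support of $W$. A change of variables gives
$$\int_{I_0}W\,(v\circ X-v)=\int_{I_0}\{W-(W\circ X)X'\}\,(v\circ X)=O(\varepsilon^2).$$
This step needs no smoothness of $F$. Since $\Phi'(x)=e^{-ux}$,
$$\Lambda(G)=\int W\,(\Phi\circ X-\Phi)+O(\varepsilon^2)=\int w(x)\frac{D(x)}{kx^{k-1}}\,dx+O(\varepsilon^2).$$
For $k\ge2$ the last integral vanishes by the choice of $w$. For $k=1$ it is the coefficient of $x^r$ in $D$, which is $(2^{r-1}-1)a_r/a_1+O(\varepsilon^2)$. ∎

By (E3), the lemma applies to any $\theta$ with $d(\theta)\le\delta$, taking
$$\varepsilon=\delta+u^{-1}\sup_{s\le u}|H_0(s)-s|,$$
provided this is at most $\varepsilon_0$. The second term is $0$, $O(1/J)$ and $\gamma$ under (T1), (T2) and (T3), respectively.

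Fix $\delta_0\in(0,1]$ so small that $2\delta_0\le\varepsilon_0$ and the bound in (a) is at most $1/20$ for $\varepsilon=2\delta_0$. Under (T3) we will take $\gamma\le\delta_0$. For large $n$ the parameter space is then partitioned into
$$\mathcal B=\{d>\delta_0\},\qquad\mathcal A_k=\{d\le\delta_0,\ |\beta-k\log2|\le1/20\},\quad k=1,\dots,r.$$

### A.3 Bounds on the marginal likelihood

We use tests and prior mass, following Schwartz (1965). The extra work is needed because the knots and hyperparameters depend on the data and the prior on $\beta$ is improper.

**Lemma 2.** *There is $c_0>0$ such that, for any deterministic $\delta=\delta_n\in(0,1]$ with $\kappa=o(\delta^2N)$, with high probability and for all hyperparameters in (A2),*
$$Z\le e^{C\kappa},\qquad Z(d>\delta)\le\exp(-c_0\delta^2N).$$

*Proof.* **Step 1: removing the dependence on the data.** Round each hyperparameter down to a power of two, and call the resulting prior $\Pi'$. Then $\Pi\le2^{K+2L}\Pi'$, and there are $O(\log^3n)$ rounded triples.

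A *configuration* consists of a rounded triple, a set of at most $2J$ indices whose responses serve as knots, and one index $i_0$. Let $S$ be the set of all these indices. The configuration is *valid* if its responses are uncensored and $z_{i_0}=1$. There are at most $e^{C\kappa}$ configurations. For a valid one, define
$$d\mu=\Big(1+\sum_l\nu_l\Big)^{2J}\xi_0f_\xi(\xi_0)\,d\Pi',\qquad\xi_0=H(y_{i_0})e^{-\beta},$$
where $f_\xi=F_\xi'$. Set $\mu=0$ otherwise.

The measure $\mu$ depends only on the observations in $S$. Since $\int\xi_0f_\xi(\xi_0)\,d\beta=1$, its mass is at most $\{1+2n^m(L+2J)\}^{2J}\le e^{C\kappa}$.

Now take a valid configuration with the actual knots. For uncensored $y_i$, (E1) shows that $H$ is a nonnegative increasing polynomial on $[y_i-n^{-3},y_i]$. Markov's polynomial inequality gives $H'(y_i)\le2r^2n^3H(y_i)$. Moreover
$$q_\theta(y_i\mid z_i)=\frac{H'(y_i)}{H(y_i)}\,\xi f_\xi(\xi),\qquad\xi=H(y_i)e^{-\beta z_i},$$
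and $\xi f_\xi(\xi)\le\sum_l\nu_l$. Therefore
$$R\,d\Pi\le e^{C\kappa}R_{S^c}\,d\mu, \tag{8}$$
where $R_{S^c}$ is the likelihood ratio of the $n'=n-|S|$ remaining observations.

**Step 2: a test.** Let $E_S$ be the event
$$\sup_{s\le u,\,z}\big|\#\{i\notin S:z_i=z,\ y_i\le s\}-n'G^0(s\mid z)/2\big|\le\delta n'u/4.$$
For the full sample this supremum is $O_P(\sqrt N)$, by conditioning on the counts in $[0,u]$ and applying DKW. Removing $S$ changes it by at most $2J+1$. Both quantities are of smaller order than $\delta N$, so with high probability all the events $E_S$ hold.

Suppose $d(\theta)>\delta$. Under $\theta$, one of these binomial counts has a mean $\mu_1$ that differs from its true mean $\mu_0\le CN$ by $2t$, where $t>\delta n'u/4$. On $E_S$ the count is at least $t$ away from $\mu_1$. Bernstein's inequality gives, for some $c_0>0$,
$$\Pr\nolimits_\theta(E_S)\le2\exp\{-t^2/(2\mu_0+5t)\}\le2\exp(-2c_0\delta^2N).$$

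**Step 3: summing over configurations.** Fix a configuration and condition on its observations. By Fubini's theorem,
$$\mathbb E\int R_{S^c}\,d\mu\le e^{C\kappa},\qquad\mathbb E\Big[1_{E_S}\int_{d>\delta}R_{S^c}\,d\mu\Big]\le2e^{C\kappa-2c_0\delta^2N}.$$
Sum over all configurations and apply Markov's inequality with a factor $n$. The lemma follows from (8) and $\kappa=o(\delta^2N)$. ∎

For admissible $H_*$ and $\lambda\in[1,r]$, let $R(H_*,\lambda)$ be the likelihood ratio at
$$H=H_*,\qquad\beta=\lambda\log2,\qquad\psi_l=1,\qquad\nu_l=1/\lambda.$$
This parameter has cumulative hazard $2^{-z}H_*^{1/\lambda}$.

**Lemma 3.** *Let $H_*$ be admissible and possibly data-dependent, with $H_*(\tau)\le C$ and $H_*'(s)\ge cs^{r+1}$. On (E1), for all hyperparameters in (A2),*
$$Z(|\beta-\lambda\log2|\le1/n)\ge e^{-C'\kappa}R(H_*,\lambda).$$

*Proof.* Let $\alpha_j^*$ be the coefficients of $H_*$, and let $\omega=n^{-b}$ for a large constant $b$. Consider the box
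$$n^m\alpha_j\in[\alpha_j^*,\alpha_j^*+\omega],\quad n^m\psi_l\in[1,1+\omega],\quad\nu_l-1/\lambda\in[0,\omega],\quad\beta-\lambda\log2\in[0,\omega],$$
with arbitrary weights. Since $\sum_j\alpha_j^*=H_*(\tau)\le C$, condition (A2) gives it prior mass at least
$$c\,(n^{-2m}\omega)^{K+L}(n^{-3m}\omega)^L\,\omega\ge e^{-C'\kappa}.$$

Put $X_{il}=\log\{H(y_i)e^{-\beta z_i}/\psi_l\}$. Component $l$ gives observation $i$ the log likelihood
$$1_{\{y_i<\tau\}}\Big\{\log\nu_l+\log\frac{H'(y_i)}{H(y_i)}+\nu_lX_{il}\Big\}-e^{\nu_lX_{il}},$$
in which the common factor $n^{-m}$ cancels.

By (E1), $B_j'\le rn^3$, and $H_*(y_i)$ and $H_*'(y_i)$ are at least $n^{-C}$. At the reference parameter, $-C\log n\le X_{il}\le C$. So the displayed expression varies over the box by at most $n^C\omega$, with $C$ independent of $b$. Choose $b$ to make this at most $1/n$. All components agree at the reference parameter, so $R\ge e^{-1}R(H_*,\lambda)$ on the box. ∎

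### A.4 Flow out of a mode

**Lemma 4.** *Every local kernel $\mathsf P$ satisfies*
$$Q:=\int_{\mathcal A_2}\mathsf P(\theta,\mathcal A_2^c)\,d\pi(\theta)\le2e^{\sqrt n}\pi(\mathcal B).$$

*Proof.* The ranges of $\beta$ on different sets $\mathcal A_k$ are more than $1/2$ apart. By this and Lemma 1(b), an update of type (S1) or (S2) can leave $\mathcal A_2$ only by entering $\mathcal B$. Invariance then gives $Q\le\pi(\mathcal B)$.

For (S3) we use a discrete form of the Liouville argument of Mangoubi et al. (2018). Let $e^{-\mathcal E}$ be the stationary density of position and momentum. Let $\Psi$ be the leapfrog map, which is a volume-preserving bijection. Leaving $\mathcal A_2$ requires some $1\le|i|\le T$ such that $\Psi^i$ has position in $\mathcal B$ and $\mathcal E\circ\Psi^i\le\mathcal E+\Delta$. On that event $e^{-\mathcal E}\le e^\Delta e^{-\mathcal E\circ\Psi^i}$, so its probability is at most $e^\Delta\pi(\mathcal B)$. Sum over $i$. Mixtures follow by linearity. ∎

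### A.5 Proof of Theorem 1

**Step 1: two well-fitting powers.** Under (T1), $R(s^k,k)=1$ for $k=1,\dots,r$.

Under (T2), take $k\in\{1,2\}$, $\varphi=(H_0^k)'$ and $H_*'(s)=\mathbb E\varphi(V_s)$. Since $\varphi\in C^2$, (4) gives $|H_*'-\varphi|\le C\ell\min(\ell,s)$. Also $\varphi(s)\ge cs$ and $H_0^k(s)\ge cs^2$. Hence $H_*'/\varphi$ and $H_*/H_0^k$ both equal $1+O\{\ell\min(1,\ell/s)\}$. As $\ell\to0$,
$$|\log R(H_*,k)|\le C\sum_i\ell\min(1,\ell/y_i)=O_P(nJ^{-2}\log J)=o_P(N).$$

In both cases Lemmas 2 and 3 give (ii), and they show that $\log Z=o_P(N)$.

**Step 2: the barrier.** For each fixed $\delta\in(0,1]$, Lemma 2 now gives $\pi(d>\delta)\le\exp(-c_0\delta^2N/2)$. Taking $\delta$ small and using Lemma 1(a) proves (i).

Subtracting $\pi(\mathcal B)$ from the bounds in (ii) shows that $\pi(\mathcal A_1)$ and $\pi(\mathcal A_2)$ are at least $e^{-o(N)}$. The spectral gap is at most $Q/\{\pi(\mathcal A_2)\pi(\mathcal A_2^c)\}$, so Lemma 4 proves (iv).

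**Step 3: sharpness.** The upper bound in (iii) follows from (i) with $a$ small. For the lower bound, choose $\lambda\in(1,2)$ with $\lambda\log2$ in the interior of $I$, and set $H_*'(s)=\lambda\mathbb EV_s^{\lambda-1}$.

Hölder's inequality gives $\mathbb EV_s^{\lambda-1}\ge(\mathbb EV_s)^{3-\lambda}/(\mathbb EV_s^2)^{2-\lambda}$. With Jensen's inequality and (4), this yields
$$\frac{\lambda s^{\lambda-1}}{1+\ell^2/s^2}\le H_*'(s)\le\lambda s^{\lambda-1}.$$
Thus $H_*^{1/\lambda}\le s$ and $(H_*^{1/\lambda})'\ge(1+\ell^2/s^2)^{-1}$. Consequently
$$\log R(H_*,\lambda)\ge-\sum_{y_i<\tau}\log(1+\ell^2/y_i^2).$$
The function $\log(1+x^{-2})$ and its square are integrable on $(0,\infty)$. So the sum has mean and variance $O(n\ell)=O(N)$, and it is at most $CN$ with high probability. Since $H_*'(s)\ge cs^3$, Lemmas 2 and 3 finish the proof. ∎

### A.6 Proof of Theorem 2

The assumption on $\gamma$ says that $\kappa=o(\gamma^2N)$. Put $c_1=c_0\delta_0^2/2$ and $M^2=2(r^2+1)/c_0$. Take $\gamma_0$ so small that $(M+1)\gamma_0\le\delta_0$, that $r^2\gamma_0^2\le c_1/4$, and that the $O(\gamma^2)$ terms below are at most $\gamma/8$.

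**Step 1: posterior masses.** Let $H_*(s)=s+\gamma u\{1-(1-s/s_1)_+^r\}$, which is admissible. By (3), $H_*-H_0$ and its derivative are uniformly $O_P(\gamma N^{-1/2})$. They vanish beyond $\max(u,s_1)$, and $O_P(N)$ responses lie below that point. Hence
$$\log R(H_*,1)=O_P(\gamma\sqrt N)=o_P(\gamma^2N).$$
Lemmas 2 and 3 give $\log Z=o_P(\gamma^2N)$. For each fixed $b\in(0,M]$, it follows that with high probability
$$\pi(\mathcal B)\le e^{-c_1N},\qquad\pi(d>b\gamma)\le\exp(-c_0b^2\gamma^2N/2). \tag{9}$$

For the second mode,
$$\log R(s^2,2)=\sum_i\big[2^{-z_i}\{H_0(y_i)-y_i\}-1_{\{y_i<\tau\}}\log H_0'(y_i)\big].$$
Each term is at most $\gamma u+r\gamma1_{\{y_i\le u\}}$ in absolute value, so its variance is $O(\gamma^2u)$. Its mean is
$$-\mathbb E_z\int_0^u2^{-z}\{1-G^0(s\mid z)\}(H_0'\log H_0'-H_0'+1)\,ds\ge-r^2\gamma^2u/2,$$
because $1\le H_0'\le1+r\gamma$. Thus $\log R(s^2,2)\ge-r^2\gamma^2N/2-o_P(\gamma^2N)$. Apply Lemma 3 and subtract $\pi(\mathcal B)$. Together with Lemma 4, this gives
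$$\pi(\mathcal A_2)\ge e^{-r^2\gamma^2N}\ge e^{-c_1N/4},\qquad Q\le e^{-3c_1N/4}. \tag{10}$$

**Step 2: the exact PPD.** Lemma 1 applies to the truth with $\varepsilon=\gamma$, $k=1$ and $|a_r/a_1|=\gamma/(1+r\gamma)$. Hence $|\Lambda(G^0)|\ge\gamma-O(\gamma^2)\ge3\gamma/4$.

By (9) and $\gamma^2N\gg\log n$,
$$\sup_{s\le u,\,z}|\bar G-G^0|\le b\gamma u+\pi(d>b\gamma)\le2b\gamma u.$$
For small fixed $b$, (5) yields
$$|\Lambda(\bar G)|\ge\gamma/2. \tag{11}$$

**Step 3: the chain.** We use the standard bottleneck argument (Jerrum, 2003; Bandeira et al., 2023). Start from $\pi(\cdot\mid\mathcal A_2)$, whose density satisfies the stated bound by (10). By invariance, the law of every $\theta_t$ is at most $\pi/\pi(\mathcal A_2)$.

For $N_d\le e^{c_1N/4}$, the probability of leaving $\mathcal A_2$ within $N_d$ steps is therefore at most
$$N_dQ/\pi(\mathcal A_2)\le e^{-c_1N/4}\le1/n.$$
The expected fraction of draws with $d>M\gamma$ is at most
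$$\pi(d>M\gamma)/\pi(\mathcal A_2)\le e^{-\gamma^2N}\le n^{-2}.$$
So this fraction exceeds $1/n$ with probability at most $1/n$.

By Lemma 1(c), $\Lambda(G_\theta)$ is bounded on $\mathcal A_2$ and is $O(\gamma^2)$ on $\mathcal A_2\cap\{d\le M\gamma\}$. Since $\Lambda$ is linear, with probability at least $1-2/n$,
$$\Big|\Lambda\Big(N_d^{-1}\sum_tG_{\theta_t}\Big)\Big|\le C\gamma^2+C/n\le\gamma/4.$$
With (5) and (11), this proves (i).

**Step 4: asymptotic variance.** The same estimates give $|\Lambda(\mathbb E_\pi[G_\theta\mid\mathcal A_2])|\le\gamma/4$. By (5) and (11), some $f(\theta)=G_\theta(s\mid z)$ satisfies
$$|\mathrm{Cov}_\pi(f,1_{\mathcal A_2})|\ge c\gamma u\,\pi(\mathcal A_2)\ge n^{-1}e^{-c_1N/4}.$$
For a reversible kernel, let $E_f$ be the spectral measure of the centered $f$. The asymptotic variance is $\sigma^2=\int\frac{1+x}{1-x}\,dE_f(x)$, possibly infinite (Kipnis and Varadhan, 1986). Since $\langle1_{\mathcal A_2},(I-\mathsf P)1_{\mathcal A_2}\rangle=Q$, the Cauchy–Schwarz inequality gives, when $\sigma^2$ is finite,
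$$\mathrm{Cov}_\pi(f,1_{\mathcal A_2})^2\le Q\int\frac{dE_f(x)}{1-x}\le\frac Q2(\sigma^2+1).$$
Hence $\sigma^2\ge2n^{-2}e^{c_1N/4}-1$, which proves (ii). ∎

### A.7 Proof of Theorem 3

Stochastic orders here refer to the joint law of the data and a posterior draw. We work on the event $E=\{\sup_s|H(s)-s|\le cJ/n\}$ and show that its probability tends to zero for small $c$. Constants in $O(\cdot)$ do not depend on $c$.

Given $H$, the variable $e^{-\beta}\sum_{z_i=1}H(y_i)$ is Gamma with rate one. Its shape is the number of uncensored responses with $z=1$. For fixed $s\le\tau$,
$$\sum_i2^{-z_i}\min(y_i,s)=n(s)+O_P(\sqrt n), \tag{12}$$
because the difference is a sum of bounded centered independent terms. The same holds within each arm. On $E$ it follows that
$$\beta=\log2+O(cJ/n)+O_P(n^{-1/2}). \tag{13}$$

Expand $\prod_{y_i<\tau}\sum_j\alpha_jB_j'(y_i)$ by allocating each uncensored response to a basis function. Given $\beta$ and the allocation counts $n_j$, the variables
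$$\alpha_j\Big\{\eta+\sum_iB_j(y_i)e^{-\beta z_i}\Big\}$$
are independent $\mathrm{Gamma}(n_j+1,1)$.

For $s\in\{\tau/2,\tau\}$, let $S$ contain the $j$ for which $B_j'$ is supported in $[0,s]$, and put $H_S=\sum_{j\in S}\alpha_jB_j$. Summing over $S$ gives
$$\eta H_S(\tau)+\sum_iH_S(y_i)e^{-\beta z_i}=|S|+\sum_{j\in S}n_j+O_P(\sqrt n). \tag{14}$$

By DKW and $J\gg\sqrt n$, all supports have length at most $\ell=O_P(n^{-1/2})$. We have
$$H\{\min(y,s-\ell)\}\le H_S(y)\le H\{\min(y,s)\},\qquad n(s-\ell)\le\sum_{j\in S}n_j\le n(s),$$
and $n(s)-n(s-\ell)=O_P(\sqrt n)$. Also $|S|/J\to U(s)$ in probability, where $U$ is the distribution function of an uncensored response. Substitute these facts, (12) and (13) into (14), and divide by $J$. On $E$,
$$(\eta/J)\{s+o_P(1)\}=U(s)+O(c)+o_P(1).$$

Taking $s=\tau$ gives $\eta\tau/J=1+O(c)+o_P(1)$. Taking $s=\tau/2$ then gives $U(\tau/2)=1/2+O(c)+o_P(1)$. But $U$ has a strictly decreasing density, so $U(\tau/2)>1/2$. For small enough $c$, the probability of $E$ therefore tends to zero. ∎
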